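# Bandwidth and boundary limits for the efficient score estimator in the monotone single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single index model $Y=\psi_0(\alpha_0^TX)+\varepsilon$ with monotone link, the efficient score estimator (ESE) weights the isotonic residuals by a kernel estimate of $\psi_0'$. Its limit theory has been developed for bandwidths $h\asymp n^{-1/7}$. We study how far this theory extends. We assume a smooth increasing link, a regular covariate density on a compact convex set, and errors that are independent of $X$ and have an exponential moment. The score is trimmed at the ends of the index range, and its norm is minimized near $\alpha_0$. For $n^{-4/11}\le h\to0$, the estimator has the usual normal limit if and only if $nh^3\to\infty$, and is $\sqrt n$-consistent if and only if $\liminf nh^3>0$. If $nh^3\to0$, its rate is $n^{2/3}h^{1/2}$, up to a logarithmic factor. The trimming cannot in general be dropped. In a linear model with uniform covariates on the unit square and $h\asymp n^{-1/7}$, the error of the untrimmed ESE exceeds $n^{-\gamma}$ with probability bounded away from zero, for every $\gamma>3/7$.

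## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=\psi_0(\alpha_0^TX)+\varepsilon,$$
where $X\in\mathbb R^d$, $d\ge2$, the link $\psi_0$ is nondecreasing, and $\alpha_0$ lies on the unit sphere $\mathcal S_{d-1}$. For fixed $\alpha$, let $\hat\psi_{n,\alpha}$ minimize $\sum_i\{Y_i-\psi(\alpha^TX_i)\}^2$ over nondecreasing $\psi$. We take it to be a right-continuous step function that jumps only at points $\alpha^TX_i$ other than the smallest.

The simple score estimator (SSE) makes $n^{-1}\sum_i\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}X_i$ small. It needs no tuning parameter and is $\sqrt n$-consistent [1, 2], but it is in general not efficient. To gain efficiency, one estimates the derivative of the link by
$$\tilde\psi'_{n,h,\alpha}(u)=\int K_h(u-x)\,d\hat\psi_{n,\alpha}(x),\qquad K_h=h^{-1}K(\cdot/h),\tag{1.1}$$
and minimizes the norm of
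$$S_n(\alpha)=\frac1n\sum_{i=1}^n\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}\,X_i\,\tilde\psi'_{n,h,\alpha}(\alpha^TX_i)\,w(\alpha^TX_i).\tag{1.2}$$
For $w\equiv1$ this is the ESE of Balabdaoui and Groeneboom [1]. If $w$ vanishes near the ends of the index range, we call it the *trimmed* ESE.

Theorem 3 of [1] gives a normal limit for $h\asymp n^{-1/7}$. The same order is used for the zero-crossing version in [2], and for its truncated predecessor in current status regression [6, Theorem 4.2]. To our knowledge, neither the smallest admissible order of $h$ nor a lower bound for the ESE has been determined. Small bandwidths are known to change the variance or bias of semiparametric estimators built from linear smoothers [3, 4]. Those arguments do not cover (1.2), where the residuals and the weights both depend on the same isotonic fit.

We prove two results. Theorem 1 concerns the trimmed ESE, minimized near $\alpha_0$, under the conditions of Section 2. These include independence of $\varepsilon$ and $X$, and $n^{-4/11}\le h\to0$.

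* If $nh^3\to\infty$, the estimator has the normal limit of [1], with the weight $w$ inserted. No logarithmic margin is needed.
* If $nh^3\asymp1$, it is $\sqrt n$-consistent but strictly less concentrated.
* If $nh^3\to0$, its rate is $n^{2/3}h^{1/2}$, up to a logarithmic factor in the upper bound on the error. It is then slower than the SSE.

Theorem 2 concerns the untrimmed ESE with $h\asymp n^{-1/7}$. In the model $Y=X_1+\varepsilon$, with $X$ uniform on the unit square and normal errors, its rate is at best $n^{3/7+o(1)}$. The cause is the spike of a monotone estimator at the boundary, familiar from [12]. Formula (1.1) turns this spike into a weight of order $1/h$.

Several tools come from earlier work. Centering $X$ at its conditional mean is the device of [1, 2]. Our stability lemma adapts Marshall's argument [8]. Stein's identity was applied to isotonic regression in [9], and strong approximation with localization was used in [5]. What takes us down to $h\asymp n^{-1/3}$ is a cancellation in the mean of the score: the Jacobian of isotonic regression is symmetric, while convolution with $K_h'$ is antisymmetric.

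## 2 General conditions and the functions $\hat\psi_{n,\alpha}$ and $\tilde\psi'_{n,h,\alpha}$

The following conditions hold in Sections 2 and 3.

* **(C1)** The support $\mathcal X$ of $X$ is compact and convex, with nonempty interior. On $\mathcal X$ the density of $X$ is Lipschitz and bounded away from zero.
* **(C2)** $\psi_0$ is nondecreasing on $\mathbb R$ and has a locally Lipschitz derivative. This derivative is positive on the interior $I_0$ of $\alpha_0^T\mathcal X$.
* **(C3)** $\varepsilon$ is independent of $X$, has mean zero and variance $\sigma^2>0$, and $\mathbb Ee^{c|\varepsilon|}<\infty$ for some $c>0$.
* **(C4)** $K$ is a symmetric probability density with support $[-1,1]$, and $K''$ is Lipschitz on $\mathbb R$. The weight $w\ge0$ is Lipschitz, is not identically zero, and has compact support in $I_0$.
* **(C5)** $n^{-4/11}\le h\to0$.

Let $\mathcal B=\{\alpha\in\mathcal S_{d-1}:\|\alpha-\alpha_0\|\le r\}$, where $r$ is a sufficiently small constant. The trimmed ESE is any estimator $\hat\alpha_n\in\mathcal B$ with $\|S_n(\hat\alpha_n)\|\le\inf_{\mathcal B}\|S_n\|+1/n$.

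**Example 1.** The first simulation model of [1] has $X$ uniform on $[0,1]^2$, $\alpha_0=(1,1)^T/\sqrt2$, $\psi_0(u)=u^3$ and standard normal errors. It satisfies (C1)–(C3), and $\mathbb E(X\mid\alpha_0^TX=u)=u\alpha_0$. The triweight kernel satisfies the condition on $K$.

Write $U_i=\alpha^TX_i$ and $t=\|\alpha-\alpha_0\|$. Let $f_\alpha$ be the density of $\alpha^TX$, and let $F_n$ be the empirical distribution of the $U_i$. Define
$$m_\alpha(u)=\mathbb E(X\mid\alpha^TX=u),\quad\Lambda_\alpha(u)=\operatorname{Cov}(X\mid\alpha^TX=u),\quad\psi_\alpha(u)=\mathbb E(Y\mid\alpha^TX=u),$$
and $V_i=X_i-m_\alpha(U_i)$. We write $f$ and $\Lambda$ for $f_{\alpha_0}$ and $\Lambda_{\alpha_0}$. Fix a compact interval $J\subset I_0$ whose interior contains the support of $w$. Since $J$ is arbitrary, we also use bounds proved on $J$ on slightly larger intervals.

**Lemma 1.** *The functions $f_\alpha,m_\alpha,\Lambda_\alpha,\psi_\alpha$ are Lipschitz in $(\alpha,u)\in\mathcal B\times J$. On $J$, we have $f_\alpha\ge c$ and $\psi_\alpha'\ge c$, the function $\psi_\alpha-\psi_0$ has Lipschitz constant $O(t)$, and $\Lambda$ is uniformly positive definite on $\alpha_0^\perp$.*

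*Proof.* Each hyperplane $\{\alpha^Tx=u\}$ passes through the center of a ball of fixed radius in $\mathcal X$. Take two such hyperplanes with parameters at distance $\eta$. Shrink the first section of $\mathcal X$ towards this center by a factor $1-C\eta$. By convexity, a rigid motion of size $O(\eta)$ maps it into the second section, and the same holds with the roles reversed.

Hence the integral of a Lipschitz function over the section is Lipschitz in $(\alpha,u)$, with constant proportional to the bounded Lipschitz norm of the function. Apply this to the density of $X$ multiplied by $1$, $x$, $xx^T$, $\psi_0(\alpha_0^Tx)$ and $\psi_0(\alpha_0^Tx)-\psi_0(\alpha^Tx)$. The last function has norm $O(t)$, which gives $\psi_\alpha'\ge c$ for small $r$. The ball gives the other lower bounds. ∎

We use the scales
$$\delta=n^{-1/3},\quad b=\min(h,\delta),\quad q=\delta/b,\quad s_n=\sqrt{q/n},\quad\rho_n=\delta^2q^{5/2}=n^{-3/2}b^{-5/2}.$$
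Then $qh=\max(h,\delta)$. By (C5), $1\le q\le n^{1/33}$ and $\rho_n\le n^{-7/66}s_n$.

We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if for some $k$ we have $\|\xi\|\le(\log n)^ka_n$ outside an event whose probability decreases faster than every power of $n$. The exceptional event is common to all directions, points and intervals in the statement. When $\alpha$ is said to be *fixed*, only the constants are uniform in $\alpha$.

Let $\mathbb E_X$ denote expectation given $X_1,\dots,X_n$. If $\mathbb E\|\xi\|^2$ and $1/a_n$ are bounded by powers of $n$, then $\xi\prec a_n$ implies $\mathbb E_X\|\xi\|\prec a_n$, by the Cauchy–Schwarz and Markov inequalities. These polynomial bounds hold wherever we use this fact.

Let $\zeta$ be $1$, $\varepsilon$ or $\varepsilon^2$. Let $\phi_\alpha(x)$ be Lipschitz in $\alpha$ and bounded by $M_\alpha\le C$ when $\alpha^Tx\in J$. For intervals $I\subset J$, and for all intervals if $\phi_\alpha=1$,
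$$(\mathbb P_n-P)\big[\zeta\phi_\alpha(X)1_I(\alpha^TX)\big]\prec M_\alpha\sqrt{|I|/n}+1/n,\tag{2.1}$$
$$\mathbb P_n\big[\varepsilon\{\phi_\alpha(X)1_I(\alpha^TX)-\phi_\beta(X)1_I(\beta^TX)\}\big]\prec\sqrt{\|\alpha-\beta\|/n}+1/n.\tag{2.2}$$
To see this, truncate $\varepsilon$ at $(\log n)^2$ and apply Bernstein's inequality on a grid of mesh $n^{-2}$. Then use the fact that a slab of width $O(n^{-2})$ contains $O_\prec(1)$ observations.

We also use integration by parts in the following form. If a signed measure $\nu$ satisfies $|\nu(I)|\le M$ for all subintervals $I$ of $Q$ of length at most $\ell\le|Q|$, then
$$\Big|\int_Qg\,d\nu\Big|\le2M\int_Q\big(|g|/\ell+|g'|\big).\tag{2.3}$$
This follows by cutting $Q$ into pieces of length between $\ell/2$ and $\ell$.

**Definition 1.** A *data set* consists of a direction $\alpha\in\mathcal B$, responses $y_i$ at the points $U_i$, and a reference function $\psi$. There are two types:

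* (a) $y_i=Y_i$ and $\psi=\psi_\alpha$;
* (b) $y_i=\psi_0(U_i)+\varepsilon_i$ and $\psi=\psi_0$.

In type (b) we may also replace the errors by $N(0,\sigma^2)$ errors, or replace one of them by zero. For a data set, $\hat\psi$ is the isotonic fit, $\tilde\psi'$ is defined as in (1.1), $e=\hat\psi-\psi$, and
$$Z(I)=\frac1n\sum_{U_i\in I}\{y_i-\psi(U_i)\},\qquad D(u)=\frac1n\sum_{U_i<u}\{y_i-\hat\psi(U_i)\}.$$

A *block* is an interval $[\tau,\tau')$ between successive jumps of $\hat\psi$. We recall some standard facts [10]. We have $D\ge0$, with equality at the jumps. Writing $\operatorname{Av}$ for the mean response over an interval,
$$\min_{v\ge u}\operatorname{Av}[u-\delta,v]\le\hat\psi(u)\le\max_{v\le u}\operatorname{Av}[v,u+\delta].\tag{2.4}$$
At a jump $\tau$,
$$\operatorname{Av}[v,\tau)\le\hat\psi(\tau-)<\hat\psi(\tau)\le\operatorname{Av}[\tau,v'],\qquad v<\tau\le v'.\tag{2.5}$$
By (2.5), the fit between two jumps does not change if we delete the observations outside an interval containing both.

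**Lemma 2.** *On $J$ we have $e\prec\delta$, $D\prec\delta^2$ and $\tilde\psi'\prec q$, and the blocks have length $O_\prec(\delta)$. Moreover, for intervals in $J$,*
$$\int_IdD\prec\sqrt{h/n}\quad\text{if }|I|\le h,\qquad\int_Q(\tilde\psi'+h|\tilde\psi''|)\prec|Q|\quad\text{if }|Q|\ge qh.$$

*Proof.* By (2.1), the noise averages in (2.4) are $O_\prec((n\delta)^{-1/2})=O_\prec(\delta)$. Monotonicity of $\psi$ gives $e\prec\delta$. For type (a), we use Lemma 1 on a larger interval $J^+$. If $U_i$ is to the left or right of $J^+$ and $r$ is small, then $\psi_0(\alpha_0^TX_i)$ lies below or above $\psi_\alpha(J)$, respectively. For these observations only $\varepsilon_i$ has to be counted as noise.

Since $\psi'\ge c$, the blocks have length $O_\prec(\delta)$. Both bounds for $D$ follow from $dD=dZ-e\,dF_n$, (2.1) and $D(\tau)=0$; for $h\ge\delta$, note that $\delta^2\le\sqrt{h/n}$. The bounds for $\tilde\psi'$ and $\tilde\psi''$ hold because $\hat\psi$ increases by $O_\prec(|I|+\delta)$ over any interval $I$. ∎

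We note two consequences. First, $e$ has supremum and total variation $O_\prec(\delta)$ on intervals of length $b$. Suppose that $\nu(I)\prec\sqrt{|I|/n}+1/n$ and $\int_J(|g|+h|g'|)\prec1$. Applying (2.3) to $e\,d\nu$ with $\ell=b$ gives
$$\int_Jge\,d\nu\prec\delta(nb)^{-1/2}\le\rho_n.\tag{2.6}$$
Second, for a fixed Lipschitz function $\phi$ supported in $J$,
$$\int\phi\,(\tilde\psi'-\psi_0')=-\int\phi'\,(K_h*\hat\psi-\psi_0)=O(t+h)+O_\prec(\delta).\tag{2.7}$$

**Lemma 3 (Stability).** *Consider two data sets with $\|\alpha_1-\alpha_2\|\le b$, and let $\theta\ge1/n$. Suppose that, on a neighborhood of $J$, the function $\psi_1-\psi_2$ has Lipschitz constant $O(\theta/\delta^2)$, and $Z_1(I)-Z_2(I)\prec\theta$ for $|I|\le\delta$. Then, on $J$,*
$$D_1-D_2\prec\theta,\qquad|\tilde\psi_1'-\tilde\psi_2'|+h|\tilde\psi_1''-\tilde\psi_2''|\prec\theta/b^2.$$

*Proof.* Let $u_0\in J$. The blocks of either fit that meet $[u_0,u_0+\delta]$ lie in an interval of length $O_\prec(\delta)$. There $e_1$ and $e_2$ have supremum and total variation $O_\prec(\delta)$. By (2.1) and Lemma 1, for subintervals $I$,
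$$\int_Ie_j\,dF_{n,j}=f_{\alpha_1}(u_0)\int_Ie_j+O_\prec(\delta^3),\qquad j=1,2.$$
Since $\delta^3=1/n$, on this interval $D_1-D_2=\Phi+O_\prec(\theta)$, where
$$\Phi(u)=(D_1-D_2)(u_0)-f_{\alpha_1}(u_0)\int_{u_0}^u\big\{\hat\psi_1-\hat\psi_2-(\psi_1-\psi_2)(u_0)\big\}.$$
On a block of the first fit, $\Phi$ is convex, and $D_1-D_2\le0$ at the endpoints. On a block of the second fit, $\Phi$ is concave, and $D_1-D_2\ge0$ at the endpoints. Hence $\Phi\prec\theta$ on $[u_0,u_0+\delta]$, which proves the first claim.

It also follows that $\int_I(e_1-e_2)\prec\theta$ for $|I|\le\delta$. This integral is therefore $O_\prec(\theta h/b)$ for $|I|\le2h$. The second claim follows by integrating by parts in
$$\tilde\psi_1'-\tilde\psi_2'=K_h*(\psi_1-\psi_2)'+K_h'*(e_1-e_2)$$
and in its derivative. ∎

For a fixed $\alpha$, the errors arranged in the order of the $U_i$ are i.i.d. and independent of the covariates. By [7], they can be coupled with $N(0,\sigma^2)$ errors so that all partial sums differ by $O_\prec(1)$. Lemma 3 then applies with $\theta=1/n$. We call this the *normal coupling*.

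## 3 The limit theory for the trimmed ESE

Define
$$A=\int w\,\psi_0'^2\Lambda f,\qquad\Sigma=\sigma^2\int w^2\psi_0'^2\Lambda f,\qquad\Omega=A^-\Sigma A^-,$$
where $A^-$ is the Moore–Penrose inverse. All three matrices have range $\alpha_0^\perp$.

Let $W_\alpha(I)=n^{-1}\sum_{U_i\in I}\varepsilon_iV_i$. For a data set and an interval $Q\subset J$ with $|Q|\ge qh$, put
$$T(Q)=\int_Qw\,\tilde\psi'm_\alpha\,dD,\qquad R(Q)=T(Q)+\int_Qw\,\tilde\psi'\,dW_\alpha.$$
Lemma 2, (2.1) and (2.3) with $\ell=h$ give
$$R(Q)\prec|Q|(nh)^{-1/2}.\tag{3.1}$$
In the situation of Lemma 3, if also $\theta\ge\sqrt{\|\alpha_1-\alpha_2\|/n}$, then
$$R_1(Q)-R_2(Q)\prec|Q|\big\{(nh)^{-1/2}\theta/b^2+\delta^2\big\},\tag{3.2}$$
and the same bound holds for $T$. To see this, change one factor at a time and use (2.3) with $\ell=h$:

* Changing $\tilde\psi'$ costs $|Q|(nh)^{-1/2}\theta/b^2$.
* Changing $D$ and $W$ costs $|Q|\theta/h$, by Lemma 3 and (2.2). This is no larger, since $b^4\le h/n$.
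* Changing $m_\alpha$ costs $|Q|\delta^2$, since $D\prec\delta^2$ and $m_{\alpha_1}-m_{\alpha_2}$ is Lipschitz and of size $O(h)$.

We write $R_\alpha$ and $T_\alpha$ for $R(J)$ and $T(J)$, computed from the data set of type (b).

**Lemma 4.** *Uniformly in $\alpha\in\mathcal B$,*
$$S_n(\alpha)=R_\alpha-A(\alpha-\alpha_0)+O(t^2+th)+O_\prec(tn^{-1/4}+\rho_n).$$

*Proof.* Take the data set of type (a), and put $\eta_i=\psi_0(\alpha_0^TX_i)-\psi_\alpha(U_i)=O(t)$. Writing $X_i=m_\alpha(U_i)+V_i$ gives
$$S_n(\alpha)=R(J)+\frac1n\sum_i(w\tilde\psi')(U_i)\,\{\eta_i-e(U_i)\}\,V_i.$$
By (2.1) and Lemma 1, we can compare types (a) and (b) with $\theta=t\delta^2+1/n$. Thus (3.2) gives $R(J)-R_\alpha\prec t\delta q^{5/2}+\rho_n$, and $\delta q^{5/2}\le n^{-1/4}$. The sum containing $e$ is $O_\prec(\rho_n)$ by (2.6).

In the sum containing $\eta_i$, replace the measure $I\mapsto n^{-1}\sum_{U_i\in I}\eta_iV_i$ by its expectation. By (2.1) and (2.3), the error is $O_\prec(t(nh)^{-1/2}+(nh)^{-1})$. By Taylor's formula and Lemma 1, the expected measure has density
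$$f_\alpha(u)\operatorname{Cov}\big(X,\psi_0(\alpha_0^TX)\mid\alpha^TX=u\big)=-(f\psi_0'\Lambda)(u)(\alpha-\alpha_0)+O(t^2).$$
Now apply (2.7). ∎

The next lemma contains the cancellation mentioned in the introduction.

**Lemma 5.** *For fixed $\alpha$, we have $\mathbb E_XT_\alpha\prec\rho_n$ and $\mathbb E_XR_\alpha\prec\rho_n$.*

*Proof.* We have $\mathbb E_X(R_\alpha-T_\alpha)=n^{-1}\sum_iw(U_i)\gamma_iV_i$, where $\gamma_i=\mathbb E_X\{\varepsilon_i\tilde\psi'(U_i)\}$ depends only on $U_1,\dots,U_n$. Replacing $\varepsilon_i$ by zero in $\tilde\psi'$ and using Lemma 3 gives $\gamma_i\prec1/(nb^2)$ for $U_i\in J$. Given the $U_i$, the $V_i$ are independent, centered and bounded. Hoeffding's inequality therefore bounds the sum by $O_\prec(n^{-3/2}b^{-2})=O_\prec(\rho_n)$.

For $T_\alpha$ we may assume normal errors, by the normal coupling and (3.2). With $a=wm_\alpha$,
$$T_\alpha=\int a\,(K_h*\psi_0')\,dD-\int a\,(K_h'*e)\,e\,dF_n+\frac1n\sum_i\varepsilon_ia(U_i)(K_h'*e)(U_i).$$
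The first term is $O_\prec(\delta^2)$, by integration by parts. In the second term, (2.6) lets us replace $dF_n$ by $f_\alpha(u)\,du$. Since $K_h'$ is odd, the resulting integral equals
$$\frac12\iint e(u)e(x)\{(af_\alpha)(u)-(af_\alpha)(x)\}K_h'(u-x)\,du\,dx\prec\delta^2.$$

For the third term we use Stein's identity. Isotonic regression is a Lipschitz map of the responses, and almost everywhere its Jacobian $\Pi$ averages over the blocks [9]. If $n_B$ is the number of observations in block $B$, the conditional mean of the third term is
$$\frac{\sigma^2}n\,\mathbb E_X\sum_B\frac1{n_B}\sum_{U_i\in B}a(U_i)g_B(U_i),\qquad g_B(u)=\int_BK_h'(u-x)\,dx.\tag{3.3}$$
Again because $K_h'$ is odd, $\int_Bg_B=0$. Since $|K_h'(z)|\le C|z|/h^3$, the supremum and total variation of $g_B$ on $B$ are $O(M_B)$, where
$$M_B=\min(h^{-1},|B|^2h^{-3})\le|B|^{3/2}h^{-5/2}.$$
It follows that $\int_Baf_\alpha g_B=O(|B|^2M_B)$. By (2.1) we have $1+n|B|\prec n_B$, and the average over $B$ in (3.3) is
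$$O_\prec\big(M_B\{|B|+(n|B|)^{-1/2}\}\big)=O_\prec\big(|B|\{h^{-1}+n^{-1/2}h^{-5/2}\}\big).$$
Summing over the blocks that meet the support of $w$ shows that (3.3) is $O_\prec((nh)^{-1}+n^{-3/2}h^{-5/2})=O_\prec(\rho_n)$. ∎

**Lemma 6.** *We have $R_\alpha\prec s_n$, uniformly in $\mathcal B$. For each $k$, we have $R_\alpha-R_{\alpha_0}\prec n^{-1/66}s_n$, uniformly for $t\le s_n(\log n)^k$.*

*Proof.* By (2.2) and (3.2), moving $\alpha$ by $1/n$ changes $R_\alpha$ by $O_\prec(\rho_n)$. A union bound over a grid therefore reduces both claims to a fixed $\alpha$.

Let $\ell_0=\delta(\log n)^C$ be the bound for the block lengths, and put $\ell=h+\ell_0$. Cut $J$ into intervals $Q_j$ of length between $\ell$ and $2\ell$. Let $R_j$ be $R(Q_j)$ computed from the observations with $U_i$ within $3\ell$ of $Q_j$, and set $R_j=0$ if it exceeds the bound (3.1). By the remark after (2.5), $R_\alpha=\sum_jR_j$ outside an exceptional event.

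Given the covariates, the $R_j$ split into a bounded number of families of independent variables. Hoeffding's inequality gives
$$\sum_j(R_j-\mathbb E_XR_j)\prec\sqrt{\ell/(nh)}\prec s_n.$$
With Lemma 5, this proves the first claim.

For the second claim, apply the same argument to the differences of the local terms at $\alpha$ and $\alpha_0$. Truncate them at the bound (3.2), with $\theta=\sqrt{t/n}+1/n$. Their range of dependence is still bounded, because $t=o(b)$. The centered sum is $O_\prec(s_n\theta/b^2+\delta^2)$, and
$$\theta/b^2\prec n^{-1/12}q^{9/4}\le n^{-1/66}.$$
Lemma 5 again bounds the conditional mean. ∎

**Lemma 7.** *Let $M_n=\|R_{\alpha_0}\|+s_n$ and $\omega_n=h+n^{-1/70}$. Then*
$$\hat\alpha_n-\alpha_0=A^-R_{\alpha_0}+O_p(\omega_n^{1/2}M_n).$$

*Proof.* We have $\|A(\alpha-\alpha_0)\|\ge ct$ on $\mathcal B$, and $\|S_n(\hat\alpha_n)\|\le\|S_n(\alpha_0)\|+1/n$. For small $r$, Lemma 4 and the first part of Lemma 6 give $\hat\alpha_n-\alpha_0\prec s_n$. The second part improves this to $\|\hat\alpha_n-\alpha_0\|\le CM_n$. It also shows that, for $t\le CM_n$,
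$$S_n(\alpha)=R_{\alpha_0}-A(\alpha-\alpha_0)+O(\omega_nM_n).$$
Hence
$$\|S_n(\alpha)\|^2=(\alpha_0^TR_{\alpha_0})^2+\|A(\alpha-\alpha_0-A^-R_{\alpha_0})\|^2+O(\omega_nM_n^2).$$
The middle term vanishes at a point of $\mathcal B$ with $t\le CM_n$. It is therefore $O(\omega_nM_n^2)$ at $\hat\alpha_n$. Finally, $\alpha_0^T(\hat\alpha_n-\alpha_0)=O(M_n^2)$. ∎

**Theorem 1 (The bandwidth threshold).** *Assume (C1)–(C5). Let $\hat\alpha_n$ be the trimmed ESE on $\mathcal B$, and let $v$ be any unit vector orthogonal to $\alpha_0$.*

*(i) If $nh^3\to\infty$, then $\sqrt n(\hat\alpha_n-\alpha_0)\to_dN(0,\Omega)$.*

*(ii) If $nh^3\asymp1$, then $\hat\alpha_n-\alpha_0=O_p(n^{-1/2})$. However, there is a $\kappa>0$ such that, for all $x>0$,*
$$\limsup_n\mathbb P\big\{\sqrt n\,|v^T(\hat\alpha_n-\alpha_0)|\le x\big\}\le\mathbb P\big\{|N(0,(1+\kappa)v^T\Omega v)|\le x\big\}.$$

*(iii) If $nh^3\to0$, then*
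$$\lim_{x\downarrow0}\limsup_n\mathbb P\big\{n^{2/3}h^{1/2}|v^T(\hat\alpha_n-\alpha_0)|\le x\big\}=0,$$
*and $\hat\alpha_n-\alpha_0=O_p(n^{-2/3}h^{-1/2}(\log n)^C)$. The logarithm can be omitted if $\mathbb E(X\mid\alpha_0^TX)$ is a multiple of $\alpha_0$.*

*In particular, under these conditions, the limit in (i) holds if and only if $nh^3\to\infty$, and $\hat\alpha_n$ is $\sqrt n$-consistent if and only if $\liminf nh^3>0$.*

*Proof.* We work at $\alpha=\alpha_0$. Write $R_{\alpha_0}=T+L$, where $T=T_{\alpha_0}$ and $L=n^{-1}\sum_i\varepsilon_i(w\tilde\psi')(U_i)V_i$.

*Step 1: conditional normality.* Condition on all pairs $(U_i,\varepsilon_i)$. Then $T$ is constant, and the $V_i$ are independent, centered and bounded. By (2.1), (2.3) and Lemma 2, the conditional covariance of $\sqrt nL$ is
$$\Sigma_n=\sigma^2\int w^2\tilde\psi'^2\Lambda f+O_\prec(q(nh)^{-1/2})=\Sigma+\sigma^2\int w^2(\tilde\psi'-\psi_0')^2\Lambda f+o_p(1),\tag{3.4}$$
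where the last equality uses (2.7). The summands of $\sqrt nL$ are $O_\prec(q/\sqrt n)$. By the Berry–Esseen theorem, the conditional law of $\sqrt n\,v^TA^-L$ is within $o_p(1)$ of $N(0,v^TA^-\Sigma_nA^-v)$ in Kolmogorov distance.

Under the normal coupling, $T$ changes by $O_\prec(\rho_n)$ and $\tilde\psi'$ changes by $O_\prec(1/(nb^2))=o_p(1)$, uniformly on $J$. We may therefore assume normal errors when bounding $T$ and $\tilde\psi'$.

*Step 2: upper bounds when $h\ge c\delta$.* With probability tending to one, each interval $I\subset J$ with $|I|\ge b$ contains between $cn|I|$ and $Cn|I|$ observations. The successive means $\bar\varepsilon_k$ of the errors form a reverse martingale, so $\mathbb E\max_{k\ge k_0}\bar\varepsilon_k^2\le4\sigma^2/k_0$. On this event, (2.4) gives
$$\sup_{u\in J}\mathbb E_Xe(u)^2\le C\delta^2.\tag{3.5}$$
This bound does not involve $h$. Put $\chi_n=h^2+\delta^2/h^2$. By Minkowski's inequality, $\mathbb E_X(\tilde\psi'-\psi_0')^2(u)\le C\chi_n$ on $J$.

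Take one coordinate of $T$ and of $a=wm_{\alpha_0}$. We can write $T=-\int G'\hat\psi$, where
$$G(x)=\frac1n\sum_i\{\varepsilon_i-e(U_i)\}a(U_i)K_h(U_i-x).$$
By (3.5), $\mathbb E_XG'(x)^2\le C\{(nh^3)^{-1}+\delta^2/h^2\}\le C\chi_n$. Let $\Delta_i$ be the gap from $U_i$ to the next observation. The gradient of $T$ with respect to the errors is
$$\nabla T=\frac1n(I-\Pi)\big((a\tilde\psi')(U_i)\big)_i-\Pi\Big(\int_{\Delta_i}G'\Big)_i.$$
Both $\Pi$ and $I-\Pi$ are orthogonal projections. The vector $(I-\Pi)((a\psi_0')(U_i))_i$ has entries $O_\prec(\delta)$, because the blocks are short. The Gaussian Poincaré inequality gives
$$n\operatorname{Var}_X(T)\le n\sigma^2\,\mathbb E_X\|\nabla T\|^2\le C\chi_n\Big(1+n\sum_{\Delta_i\subset J}|\Delta_i|^2\Big)+o_p(1).$$
The factor in parentheses has bounded expectation, since $f\ge c$ on $J$. By Lemma 5, $\sqrt nT=O_p(\chi_n^{1/2})+o_p(1)$. By (3.4), $\Sigma_n=\Sigma+O_p(\chi_n)+o_p(1)$. Lemma 7 and Step 1 now prove (i) and the first claim of (ii).

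*Step 3: the lower bound in (ii).* Let $J'$ be a nondegenerate compact interval on which $w>0$. Place in it disjoint windows of length $9h$, their number being of order $1/h$. With probability tending to one, each window contains $k\asymp nh$ observations, with $(1+o(1))k/3$ of them in each third.

Let $P_j$ be the sum of the first $j$ errors in a window. Consider the event
$$P_j-(j/k)P_k\ge M\sqrt k\qquad\text{for all }k/4\le j\le3k/4.$$
On this event, the mean of the first $j$ responses exceeds the mean of the other $k-j$ by at least $4M/\sqrt k-Ch$. This is positive for a large constant $M$, because $h\sqrt k=O(1)$. By (2.5), $\hat\psi$ then has no jump in the middle third of the window, so $\tilde\psi'=0$ on the middle ninth.

Given the covariates, these events are independent. Their probabilities are bounded below by the corresponding positive probability for a Brownian bridge. Thus, with probability tending to one, $\tilde\psi'$ vanishes on a fixed fraction of $J'$. By (3.4), $\Sigma_n\ge(1+\kappa)\Sigma$ with probability tending to one, for some $\kappa>0$.

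A shift cannot increase the probability that a centered normal variable lies in $[-x,x]$. Step 1 and Lemma 7 therefore complete (ii).

*Step 4: proof of (iii).* Now $s_n=n^{-2/3}h^{-1/2}$. By Lemma 6, $M_n\prec s_n$. This gives the upper bound and shows that the remainder in Lemma 7 is $o_p(s_n)$.

For normal errors and a nondecreasing mean vector of bounded range, the expected number $N_n$ of jumps of the isotonic fit is $O(n^{1/3})$ [9]. The support of $\tilde\psi'$ has measure at most $2hN_n$, and $\int_{J'}\tilde\psi'\to_p\int_{J'}\psi_0'>0$. By the Cauchy–Schwarz inequality, with probability tending to one,
$$\int_{J'}\tilde\psi'^2\ge\frac c{hN_n}=\frac{cq}{\delta N_n}.$$
Hence $q/(v^TA^-\Sigma_nA^-v)=O_p(1)$, and the lower bound follows as in Step 3.

If $m_{\alpha_0}$ is a multiple of $\alpha_0$, then $A^-T=0$. Cut $J$ into intervals of length about $\delta$, and let $d_j$ be the increase of $\hat\psi$ over the $\delta$-neighborhood of the $j$th interval. By (3.5),
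$$\int_J\tilde\psi'^2\le Ch^{-1}\sum_jd_j^2=O_p(q).$$
So $L=O_p(s_n)$, and no logarithm is needed.

The last statement of the theorem follows by passing to subsequences. ∎

**Example 2 (Continuation of Example 1).** If $h\to0$ and $nh^3\to\infty$, the limiting variance of each coordinate is $\Omega_{11}$. As $w\uparrow1$ on $I_0$, it tends to the efficient value $1.8855$ reported in [1]. For $h=n^{-4/11}$ the rate is exactly $n^{16/33}$, for every weight allowed by (C4).

**Remark 1.** The proof of Lemma 7 compares $\hat\alpha_n$ only with points at distance $O_\prec(s_n)$ from $\alpha_0$. We may therefore replace $\mathcal B$ by a spherical cap of radius $n^{-1/4}$ around any preliminary estimator with error $o_p(n^{-1/4})$.

## 4 A lower bound for the ESE without trimming

In this section $w\equiv1$, $h\asymp n^{-1/7}$, and $K$ is as in (C4). The model is
$$Y_i=X_{i1}+\varepsilon_i,\qquad X_i\text{ uniform on }[0,1]^2,\qquad\varepsilon_i\sim N(0,1)\text{ independent of }X_i.\tag{4.1}$$
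Thus $\alpha_0=(1,0)^T$. We now write $\alpha=(\cos t,\sin t)^T$, $\varrho=(nh)^{-1/2}\asymp n^{-3/7}$ and $V_i=X_{i2}-\frac12$. Define
$$\Gamma(x)=\frac1n\sum_i\varepsilon_iV_iK_h(X_{i1}-x),\qquad\xi_0(t)=-\min\hat\psi_{n,\alpha},\qquad\xi_1(t)=\max\hat\psi_{n,\alpha}-1.$$
The variables $\xi_0$ and $\xi_1$ are the heights of the two spikes. Recall that $\min\hat\psi_{n,\alpha}$ is the smallest mean response over initial segments of the observations, ordered by $U_i$.

**Lemma 8.** *Uniformly for $|t|\le48\varrho$, we have $\alpha^TS_n(\alpha)\prec n^{-1/2}$, and the second coordinate of $S_n(\alpha)$ equals*
$$\xi_0(t)\Big\{\Gamma(0)-\frac t{24}\Big\}+\xi_1(t)\Big\{\Gamma(1)-\frac t{24}\Big\}-\frac t{12}+O_\prec(n^{-1/2}).$$

*Proof.* Put $e(u)=\hat\psi_{n,\alpha}(u)-u$ and $J_n=[2\delta,1-2\delta]$. We have $Y_i=U_i+\varepsilon_i+O(\varrho)$ and $\varrho=o(\delta)$, so (2.4) gives $e\prec\delta$ on $J_n$. At the $j$th observation from either end, the max-min formula and monotonicity give $e\prec j^{-1/2}+\delta$. Hence
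$$\frac1n\sum_{U_i\notin J_n}|e(U_i)|\prec\delta^2.\tag{4.2}$$
As in Lemma 2, it follows that $D\prec\delta^2$ everywhere.

Write $S_n(\alpha)=\int G\,d\hat\psi_{n,\alpha}$, where now
$$G(x)=\frac1n\sum_i\{Y_i-\hat\psi_{n,\alpha}(U_i)\}X_iK_h(U_i-x).$$
The total mass of $d\hat\psi_{n,\alpha}$ is at most the range of the responses, which is $O_\prec(1)$. Integration by parts gives $\alpha^TG(x)=\int uK_h(u-x)\,dD(u)\prec\delta^2/h=o(n^{-1/2})$. This proves the first claim. In the same way,
$$G_2(x)=\frac1n\sum_i\{\varepsilon_i+(X_{i1}-U_i)-e(U_i)\}V_iK_h(U_i-x)+O_\prec(n^{-1/2}).$$

The part containing $e$ is $O_\prec(n^{-1/2})$. Outside $J_n$ this follows from (4.2). On $J_n$ it follows from (2.1), since $\mathbb E(V_i\mid U_i)=0$ there, and $eK_h(\cdot-x)$ has supremum and total variation $O_\prec(1)$.

For the other two parts, use $X_{i1}-U_i=-tX_{i2}+O(t^2)$ and Bernstein's inequality on a grid. They equal $\Gamma(x)$ and $-t\lambda(x)$, up to $O_\prec(\varrho^2/h)$, where $\lambda(x)=\frac1{12}\int_0^1K_h(u-x)\,du$. So $G_2=H+O_\prec(n^{-1/2})$ with $H=\Gamma-t\lambda$. Moreover, $H\prec\varrho$ and $H'\prec\varrho/h$.

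The measure $d\hat\psi_{n,\alpha}$ gives masses $\xi_0+O_\prec(\delta)$ and $\xi_1+O_\prec(\delta)$ to the two sides of $J_n$. On $J_n$ it equals $dx+de$. Therefore
$$\int H\,d\hat\psi_{n,\alpha}=\xi_0H(0)+\xi_1H(1)+\int_0^1H+O_\prec(\delta\varrho/h),$$
and $\delta\varrho/h=o(n^{-1/2})$. Finally, $\lambda(0)=\lambda(1)=1/24$, $\int_0^1\Gamma\prec n^{-1/2}$, and $t\int_0^1\lambda=t/12+O(\varrho h)$, where $\varrho h\le n^{-1/2}$. ∎

The spikes vary with $t$. We must exclude directions in which they happen to be very small.

**Lemma 9.** *Let $0<\eta<1/14$. With probability tending to one, $\xi_0(t)\ge n^{-\eta}$ and $\xi_1(t)\ge n^{-\eta}$ for all $|t|\le48\varrho$.*

*Proof.* By symmetry it suffices to treat $\xi_0$ and $t\ge0$. The observations are then ordered by $x_1+zx_2$, where $z=\tan t$. Put $\kappa_n=(\log n)^{-2}$, and use the grid $z_0=0$, $z_j=(1+\kappa_n)^{j-1}/n$. It has $O((\log n)^3)$ relevant points.

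Fix a grid point. There are $m\asymp\log n$ integers $l$ with $n^{\eta/2}\le4^l\le n^\eta$. For these $l$, let $\zeta_l$ be $2^{-l}$ times the sum of the first $4^l$ errors. The covariance matrix $(2^{-|l-l'|})$ has eigenvalues in $[1/3,3]$. So $\zeta$ has the law of $\zeta'+\zeta''/\sqrt3$, where $\zeta''$ is standard normal and $\zeta'$ is an independent centered normal vector with covariance at most $3I$.

Except with probability $e^{-cm}$, we have $\|\zeta'\|^2\le18m$, and then at least half of the $\zeta_l'$ are at most $6$. Conditioning on $\zeta'$ gives $\mathbb P(\min_l\zeta_l>-2)\le2e^{-cm}$. This is a negative power of $n$, so we can sum over the grid. With probability tending to one, each $j$ therefore has a set
$$E=\{x\in[0,1]^2:x_1+z_jx_2\le u\}$$
that contains $k\in[n^{\eta/2},n^\eta]$ observations, with error sum at most $-2\sqrt k$.

For $z\in[z_j,z_{j+1}]$, let $E'\subset E$ be the same set with $z$ in place of $z_j$. The areas satisfy $|E\setminus E'|\le\kappa_n|E|+1/n$. Consider all subsets $F$ of the square cut out by two half-planes, and let $N(F)$ count the observations in $F$. The relative Vapnik–Chervonenkis inequalities and a Gaussian union bound show that, with probability tending to one, all such $F$ satisfy
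$$N(F)\le2n|F|+C\log n,\quad n|F|\le2N(F)+C\log n,\quad\Big|\sum_{X_i\in F}\varepsilon_i\Big|\le C\sqrt{N(F)\log n}.$$
Thus $N(E\setminus E')=O(\kappa_nk)$, and the error sum over $E\setminus E'$ is $o(\sqrt k)$. The mean error over $E'$ is therefore at most $-k^{-1/2}\le-n^{-\eta/2}$. On $E'$ we have $x_1\le z_j+|E|=O(\varrho)$. Since $E'$ is an initial segment for direction $t$, the claim follows. ∎

Next we show that, with positive probability, the spikes stay constant long enough for the score to come close to zero.

**Lemma 10.** *There is a $p>0$ such that, for large $n$, the following holds with probability at least $p$. Both $\Gamma(0)$ and $\Gamma(1)$ lie in $[\varrho,2\varrho]$, and both $\xi_0$ and $\xi_1$ are constant and at least $1$ on $[12\varrho,48\varrho]$.*

*Proof.* Put $\pi(x)=x_1+\varrho x_2$. For $t$ in the given interval,
$$\pi(x)\le x_1+x_2\tan t\le49\pi(x).$$
By scaling, the distribution function $F$ of $\pi(X)$ satisfies $F(49u)\le49^2F(u)$. Let $F(u_n)=1/n$. Consider the event that one observation $i_0$ has $\pi\le u_n$, that no other has $\pi\le49u_n$, and that the same happens at the opposite corner for an observation $i_1$. By Poisson approximation, its probability is bounded away from zero. On this event, $i_0$ is first and $i_1$ is last for all the $t$ considered.

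For the moment, set $\varepsilon_{i_0}=\varepsilon_{i_1}=0$. Given the covariates, $\Gamma(0)$ and $\Gamma(1)$ are independent centered normal variables, with variances $(1+o_p(1))\varrho^2\int K^2/24$. We also require both to lie in $[4\varrho/3,5\varrho/3]$. The joint probability is at least some $p_0>0$.

By the linear bounds in probability for an empirical distribution function [11, Chapter 10], there is a constant $C$ with the following property. Except with probability $p_0/8$, for every $k$, at most $Ck$ observations have $\pi\le49\pi_{(k)}$, where $\pi_{(k)}$ is the $k$th order statistic. These observations include the first $k$ for each $t$. Half-planes cut only $O(k^2)$ subsets from them.

Choose $M\ge1$ so that $\sum_{k\ge2}k^2e^{-(k-1)M^2/2}$ is sufficiently small. Then, except with a further probability $p_0/8$, every initial segment with $i_0$ removed has mean error at least $-M$. Argue in the same way at the other end. An event of probability at least $p_0/2$ remains.

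This event is independent of $(\varepsilon_{i_0},\varepsilon_{i_1})$. Restore these two errors, and require $\varepsilon_{i_0}\le-M-1$ and $\varepsilon_{i_1}\ge M+1$. Then $\xi_0(t)=-Y_{i_0}\ge M$ and $\xi_1(t)=Y_{i_1}-1\ge M$ throughout the interval. The values $\Gamma(0)$ and $\Gamma(1)$ change by $O_\prec(1/(nh))$, which is negligible compared with $\varrho$. ∎

**Theorem 2 (The untrimmed ESE need not be $\sqrt n$-consistent).** *In model (4.1), let $w\equiv1$ and $h\asymp n^{-1/7}$, and let $K$ be as in (C4). Let $\hat\alpha_n$ minimize $\|S_n\|$, up to $1/n$, over the circle or over a fixed neighborhood of $\alpha_0$. There is a $p>0$ such that, for every $\gamma>3/7$,*
$$\liminf_{n\to\infty}\mathbb P\big\{\|\hat\alpha_n-\alpha_0\|>n^{-\gamma}\big\}\ge p.$$

*Proof.* Choose $0<\eta<1/14$ with $2\eta<\gamma-3/7$, and work on the events of Lemmas 8–10. With the constant values $\xi_0,\xi_1$ of Lemma 10, put
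$$t^*=\frac{24\{\xi_0\Gamma(0)+\xi_1\Gamma(1)\}}{\xi_0+\xi_1+2}\in[12\varrho,48\varrho].$$
By Lemma 8, $\|S_n\|\prec n^{-1/2}$ at $t^*$. For $|t|\le n^{-2\eta}\varrho$, Lemmas 8 and 9 show that the second coordinate of $S_n$ is at least $n^{-\eta}\varrho/2$. This exceeds $n^{-1/2}$ by a power of $n$. Hence the angle of $\hat\alpha_n$ satisfies $|t|>n^{-2\eta}\varrho$, which proves the theorem. ∎

**Remark 2.** The design in (4.1) is the one to which Theorem 3 of [1] is applied in the simulations of that paper, where the index is diagonal. This design does not meet conditions (A5) and (A8′) of [1] to the letter, since the density is constant and $\psi_\alpha$ is only piecewise smooth. Also, Theorem 2 concerns the estimator defined by (1.1) and (1.2). It does not cover boundary modifications such as the local linear extension used for a figure in [2].

## 5 Concluding remarks

For the trimmed ESE with independent errors, the order $n^{-1/7}$ plays no special role in the first-order theory. Every bandwidth with $h\to0$ and $nh^3\to\infty$ gives the same limit. This range cannot be extended down to order $n^{-1/3}$, the scale of the isotonic blocks. At that scale the derivative estimate vanishes on a fixed fraction of the index range, and the estimator loses precision. Below it, down to $n^{-4/11}$, the $\sqrt n$ rate is lost. The restriction $h\ge n^{-4/11}$ comes from Lemma 6, and we make no claim for smaller bandwidths.

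The boundary imposes a separate restriction. In model (4.1), with $h\asymp n^{-1/7}$, every fixed trimming allowed by (C4) gives an asymptotically normal estimator. Its limiting covariance approaches the efficient one as $w\uparrow1$, yet the estimator with $w\equiv1$ is not $\sqrt n$-consistent.
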